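# PRESCRIBING A PROBABILITY FUNCTION AND THE OUTPUT OF ITS GRADIENT FORMULA UNDER GAUSSIAN AND STUDENT DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a continuously differentiable random inequality $g(x,\xi)\le 0$ that is convex in $\xi$ and strictly satisfied at $\xi=0$. Under a growth condition on $\nabla_xg$, van Ackooij and Henrion expressed the gradient of its probability as an integral over the sphere. We study how far this result can be improved when $\xi$ is a standard Gaussian or Student vector of dimension at least two. Given any continuous function $f$ with values in a compact subinterval of $(0,1)$ and any measurable vector field $V$, we construct a real analytic $g$ of the above kind whose probability function is $f$ and whose spherical integral equals $V$ almost everywhere. If $f$ is Lipschitz, then $\nabla_xg$ can be kept below any rate that exceeds the known sufficient rate for Lipschitz continuity by a factor tending to infinity. Nowhere differentiable probability functions also occur below every such rate. Under the original growth condition, every $C^1$ function with values in a compact subinterval of $(0,1)$ occurs. On the positive side, if $g$ is also quasiconvex in $x$, then the integral is the Fréchet gradient almost everywhere, without any growth condition.

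**Key words.** probabilistic constraints, spherical-radial decomposition, growth conditions, nowhere differentiable functions, Lusin-type theorems

**AMS subject classifications.** 90C15, 26B05, 26E05

## 1. Introduction.

In optimization under uncertainty, a decision $x\in\mathbb R^n$ is often declared feasible if the probability function

$$\varphi_g(x):=\mathbb P(g(x,\xi)\le 0)\tag{1.1}$$

reaches a given safety level. Nonlinear programming methods for such constraints need the gradient of $\varphi_g$. A widely used way to obtain it is to write (1.1) in polar coordinates and to differentiate along each ray.

Throughout, $\xi$ is an $m$-dimensional standard Gaussian vector or a standard Student vector with $\nu\ge1$ degrees of freedom. We write $\gamma$ for the density of $\xi$, $\chi$ for the density of $\|\xi\|$, and $\mu$ for the uniform distribution on $\mathbb S^{m-1}$. Let $\mathcal G$ be the class of $C^1$ functions $g:\mathbb R^n\times\mathbb R^m\to\mathbb R$ that are convex in the second argument and satisfy $g(x,0)<0$ for all $x$. For $g\in\mathcal G$ and $v\in\mathbb S^{m-1}$, put $\rho=\rho(x,v):=\sup\{r\ge0: g(x,rv)\le0\}$ and

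$$D_g(x,v):=-\frac{\chi(\rho)\,\nabla_xg(x,\rho v)}{\langle\nabla_zg(x,\rho v),v\rangle},\qquad S_g(x):=\int_{\mathbb S^{m-1}}D_g(x,v)\,d\mu(v).$$

Here $D_g:=0$ if $\rho=\infty$, and $S_g(x)$ is defined whenever the integral converges absolutely. The gradient formula is the identity

$$\nabla\varphi_g(x)=S_g(x).\tag{1.2}$$

It appears in structural reliability [4] and was proved in [9] under a boundedness assumption on the set $\{z:g(x,z)\le0\}$. Van Ackooij and Henrion [11, Theorems 3.10 and 4.7] admitted unbounded sets. They showed that $\varphi_g$ is $C^1$ and satisfies (1.2) if $\|\nabla_xg(x,z)\|\le\|z\|^\varkappa$ for large $z$, locally uniformly in $x$. In the Student case they need $\varkappa<\nu$. Conditions of this kind recur in later work, e.g., [2, 7, 12]. In the Gaussian case, Hantoute, Henrion, and Pérez-Aros [7] obtained local Lipschitz continuity and subdifferential formulae for growth as fast as

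$$\|\nabla_xg(x,z)\|=O\big(\|z\|^{-m}e^{\|z\|^2/2}\big).\tag{1.3}$$

Jointly convex data are considered in [6], and conditions for a Lipschitz gradient in [10].

Much less is known in the negative direction. The example in [11, Proposition 2.2] shows that differentiability can fail at a point, and an example in [7] shows the same for Lipschitz continuity. These examples leave room for the hope that analytic data produce only a small set of singularities. One might also hope that (1.2) is correct whenever both of its sides exist.

We show that both hopes fail as soon as $m\ge2$. By Theorem 3.6, the two objects in (1.2) can be *prescribed independently*, with $g\in\mathcal G$ real analytic. The function $\varphi_g$ can be any continuous function with values in a compact subinterval of $(0,1)$, and $S_g$ can agree almost everywhere with any measurable field. For example, $\varphi_g$ can be analytic and nonconstant while the formula returns $-\nabla\varphi_g$ almost everywhere.

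This behavior begins immediately beyond the rate $1/(r\chi(r))$, $r=\|z\|$, which is (1.3) in the Gaussian case. Up to that rate, (1.2) holds almost everywhere. If the rate is multiplied by any factor tending to infinity, then all pairs as above with Lipschitz $\varphi_g$ occur, and so do nowhere differentiable probability functions (Theorem 3.7). The conclusion "$C^1$" in [11] cannot be strengthened either, even for analytic data (Theorem 3.8).

We begin with an improvement that is possible. If $g$ is quasiconvex in the decision, then (1.2) holds almost everywhere with no growth condition (Theorem 2.3). For a scalar decision and $m\ge 2$, the resulting probability functions are locally exactly the absolutely continuous ones, as far as values in $(0,1)$ are concerned (Proposition 4.1).

The construction uses two classical tools. One is the oscillation device behind the Lusin-type theorems of Alberti [1] and Moonens and Pfeffer [8]. Those theorems produce some function with a prescribed gradient on a large set, whereas here the function is prescribed as well. The other is Whitney's approximation theorem [13, 5]. The new steps are to encode a series $\sum a_k(x)$ *exactly* in one convex inequality, under an optimal growth bound, and to make this inequality analytic without changing $\varphi_g$ or $S_g$.

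## 2. Validity of the gradient formula almost everywhere.

Let $g\in\mathcal G$. By [11, Lemmas 3.1–3.3], $\rho$ is continuous with values in $(0,\infty]$ and is $C^1$ where it is finite. At such points $D_g=\chi(\rho)\nabla_x\rho$ and $\langle\nabla_zg(x,\rho v),\rho v\rangle\ge|g(x,0)|$. Hence

$$\|D_g(x,v)\|\le\frac{\rho\chi(\rho)\,\|\nabla_xg(x,\rho v)\|}{|g(x,0)|}.\tag{2.1}$$

We call $x$ a *tame point* of $g$ if $\sup_z\|\nabla_xg(x,z)\|<\infty$. Since $r\chi(r)\to0$ as $r\to\infty$, the integrand $D_g(x,\cdot)$ is continuous on the sphere at every tame point.

Put $\beta_j(r):=\min\{1,(j-r)_+\}$ and $B_j(r):=\int_0^r\beta_j\chi$, and define

$$\varphi_j(x):=\mathbb E\big[\beta_j(\|\xi\|)\mathbf 1_{\{g(x,\xi)\le0\}}\big]=\int B_j(\rho(x,v))\,d\mu(v).$$

Then $\varphi_j\to\varphi_g$ uniformly. As $B_j$ is constant on $[j,\infty]$, the function $B_j\circ\rho$ has the jointly continuous $x$-gradient $\beta_j(\rho)D_g$. Thus $\varphi_j$ is $C^1$ and

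$$\nabla\varphi_j(x)=\int\beta_j(\rho(x,v))\,D_g(x,v)\,d\mu(v).\tag{2.2}$$

The next proposition is essentially known [11, 7]. We record it in the form needed below.

**PROPOSITION 2.1.** *Let $g\in\mathcal G$, let $X\subseteq\mathbb R^n$ be open, and put*
$$\Theta(r):=r\chi(r)\sup\{\|\nabla_xg(x,z)\|:x\in X,\ \|z\|=r\}.$$

1. *If $\Theta(r)\to0$ as $r\to\infty$, then $\varphi_g$ is $C^1$ on $X$ and (1.2) holds on $X$.*
2. *If $\limsup_{r\to\infty}\Theta(r)<\infty$, then $\varphi_g$ is locally Lipschitz on $X$ and (1.2) holds almost everywhere on $X$.*

*Proof.* By (2.1) and (2.2), $\nabla\varphi_j\to S_g$ locally uniformly in the first case. In the second case the convergence is pointwise and locally bounded. Then $\varphi_g$ is locally Lipschitz with weak gradient $S_g$, and Rademacher's theorem applies. ∎

We now replace the growth assumption by convexity of the sets
$$C_z:=\{x:g(x,z)\le0\}.$$
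Write $\operatorname{lip}u(x):=\limsup_{x'\to x}|u(x')-u(x)|/\|x'-x\|$.

**LEMMA 2.2.** *Let $g$ be continuous with all $C_z$ convex. Let $\pi$ be a finite Borel measure on $\mathbb R^m$, and put $u(x):=\pi(\{z:x\in C_z\})$. For $R,\varepsilon>0$, the set $\{x:\|x\|\le R,\ \operatorname{lip}u(x)>\varepsilon\}$ has outer Lebesgue measure at most $c(n,R)\,\pi(\mathbb R^m)/\varepsilon$.*

*Proof.* For each $x$ in this set choose $x'$ with $r:=\|x'-x\|\in(0,1)$ and $|u(x')-u(x)|>\varepsilon r$. Vitali's covering lemma selects countably many triples $(x_i,x_i',r_i)$ such that the open balls $B(x_i,2r_i)$ are disjoint and the balls $B(x_i,10r_i)$ cover the set. Let $I(z)$ be the set of indices $i$ for which exactly one of $x_i,x_i'$ lies in $C_z$. Then

$$\varepsilon\sum_ir_i^n\le\sum_ir_i^{n-1}|u(x_i')-u(x_i)|\le\int\sum_{i\in I(z)}r_i^{n-1}\,d\pi(z).$$

It suffices to bound the last integrand in terms of $n$ and $R$.

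Let $C:=C_z\cap\overline B(0,R+1)$. For $i\in I(z)$, the segment $[x_i,x_i']$ contains a boundary point $w_i$ of $C$. An outer normal ray of $C$ at $w_i$ meets the sphere $\Sigma:=\partial B(0,R+2)$ at a point $s_i$, whose metric projection onto $C$ is $w_i$. The projection is nonexpansive, so it maps the cap $\Sigma\cap B(s_i,r_i)$ into $B(x_i,2r_i)$. These caps are therefore disjoint. Each has area at least $c'(n,R)r_i^{n-1}$, where area means counting measure if $n=1$. Comparison with the area of $\Sigma$ gives the bound. ∎

**THEOREM 2.3.** *Let $g\in\mathcal G$ and let all $C_z$ be convex, as is the case if $g$ is quasiconvex in $x$. Then $\varphi_g\in W^{1,1}_{\rm loc}(\mathbb R^n)$. At almost every $x$, the integral $S_g(x)$ converges absolutely, $\varphi_g$ is Fréchet differentiable, and (1.2) holds.*

*Proof.* We have $\{x:\rho(x,v)\ge r\}=C_{rv}$. Hence $B_j(\rho(\cdot,v))$ is quasiconcave with values in $[0,1]$, and its variation along any line is at most $2$. Integrating along coordinate lines in a cube $X$ of side $l$ gives

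$$\int_X\beta_j(\rho(x,v))\,\|D_g(x,v)\|\,dx\le2nl^{n-1}\qquad\forall v,\ \forall j.$$

By monotone convergence, $D_g$ is integrable on $X\times\mathbb S^{m-1}$. So $S_g$ is defined almost everywhere, and (2.2) shows that $\nabla\varphi_j\to S_g$ almost everywhere and in $L^1_{\rm loc}$. In particular, $\varphi_g\in W^{1,1}_{\rm loc}$.

The remainder $u_j:=\varphi_g-\varphi_j$ has the form in Lemma 2.2, with $d\pi_j=(1-\beta_j(\|z\|))\gamma(z)\,dz$. Choose $j_k\to\infty$ with $\pi_{j_k}(\mathbb R^m)\le4^{-k}$ and apply that lemma with $\varepsilon=2^{-k}$. The Borel–Cantelli argument yields $\operatorname{lip}u_{j_k}(x)\to0$ for almost every $x$. Therefore, at almost every $x$,

$$\limsup_{x'\to x}\frac{|\varphi_g(x')-\varphi_g(x)-\langle S_g(x),x'-x\rangle|}{\|x'-x\|}\le\operatorname{lip}u_{j_k}(x)+\|\nabla\varphi_{j_k}(x)-S_g(x)\|\to0.\qquad∎$$

*Remark 2.1.* The theorem is related to Fubini's theorem on series of monotone functions and to the almost everywhere differentiability of quasiconvex functions [3]. However, $\varphi_g$ is only an average of quasiconcave functions and need not be quasiconcave. The function $g$ in [11, Proposition 2.2] is convex in $x$, so the failure exhibited there is confined to a null set.

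## 3. Analytic convex data with prescribed probabilities and prescribed spherical integrals.

From now on $m\ge2$, and we write $z=(y,t)\in\mathbb R^{m-1}\times\mathbb R$. Smooth means $C^\infty$. A continuous function $\psi:[0,\infty)\to(0,\infty)$ is called *supercritical* if

$$r\chi(r)\psi(r)\to\infty\qquad(r\to\infty).$$

In particular, $\psi(r)\to\infty$. We say that $g$ *has growth $\psi$* if, for some $C$, one has $\|\nabla_xg(x,z)\|\le\psi(\|z\|)$ for all $x\in\mathbb R^n$ and all $\|z\|\ge C$.

**DEFINITION 3.1.** *A function $g\in\mathcal G$ is of* graph type *if it is smooth, $\nabla_z^2g$ is positive definite everywhere, $\partial_tg>0$ everywhere, and $g(x,y,t)=0$ has a solution $t=U(x,y)$ for every $(x,y)$.*

The function $U$ is then unique and smooth. For fixed $x$, let $\sigma$ be the measure on the hypersurface $\{z:g(x,z)=0\}$ that has density $\gamma/\|\nabla_zg\|$ with respect to surface area. Parametrizing the hypersurface first radially and then as a graph, we obtain for Borel functions $b\ge0$

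$$\int b\,d\sigma=\int_{\{\rho<\infty\}}\frac{b(\rho v)\chi(\rho)}{\langle\nabla_zg(x,\rho v),v\rangle}\,d\mu(v)=\int\frac{b(y,U)\gamma(y,U)}{\partial_tg(x,y,U)}\,dy.\tag{3.1}$$

Put $H(y,t):=\int_0^t\gamma(y,t')\,dt'$ and $W_g(x,y):=H(y,U(x,y))$. Since $\nabla_xU=-\nabla_xg/\partial_tg$, it follows that

$$S_g(x)=-\int\nabla_xg\,d\sigma=\int\nabla_xW_g(x,y)\,dy.\tag{3.2}$$

If one of these three integrals converges absolutely, then all do. For two functions $g,\tilde g$ of graph type, Fubini's theorem gives

$$\varphi_{\tilde g}(x)-\varphi_g(x)=\int\big(W_{\tilde g}(x,y)-W_g(x,y)\big)\,dy.\tag{3.3}$$

The first lemma reduces our task to the construction of smooth examples. We prove it in the appendix.

**LEMMA 3.2.** *Let $g$ be of graph type and let $\eta>0$. There is a real analytic $\tilde g$ of graph type with $|\tilde g-g|\le\eta$ and $\|\nabla_x\tilde g-\nabla_xg\|\le\eta$ everywhere, such that $\varphi_{\tilde g}=\varphi_g$ and $S_{\tilde g}=S_g$, with the same domain of definition.*

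Next we build a convex function whose level surfaces carry enough mass far from the origin.

**LEMMA 3.3.** *Let $J\subset(0,1)$ be a compact interval and let $\psi$ be supercritical. There is a smooth $Q:\mathbb R^m\to\mathbb R$ with $Q(0)=1$ and the following properties.*

1. *For each $\lambda>1$, the function $Q-\lambda$, regarded as independent of $x$, is of graph type.*
2. *$P(\lambda):=\mathbb P(Q(\xi)\le\lambda)$ is $C^1$ with $P'>0$ on $(1,\infty)$, and $P(\Lambda)=J$ for a compact interval $\Lambda\subset(1,\infty)$.*
3. *The measure $\sigma_\lambda$ associated with $Q-\lambda$ satisfies $\int_{\{\|z\|>R\}}\psi(\|z\|)\,d\sigma_\lambda=\infty$ for all $\lambda>1$ and $R>0$.*

*Proof.* Let $s(u):=u+\sqrt{1+u^2}$ and $q(y):=\sqrt{1+\|y\|^2}-1$. Then

$$s(0)=1,\quad s(-\infty)=0,\quad0<s'<2,\quad s''>0,\quad us'(u)\le s(u).$$

Moreover, $q\ge0$, $\nabla^2q$ is positive definite, and $\|y\|-1\le q(y)\le\|y\|$. Also $\langle\nabla q(y),y\rangle\le q(y)+1$. For $\theta>0$ put

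$$\theta_k:=(2-1/k)\theta,\qquad\ell_k(y,t):=t+\theta_kq(y)\qquad(k\ge1).$$

Fix $\theta$ so large that $\mathbb P(\ell_1(\xi)\le0)<\min J$. Since $m\ge2$, the sets

$$\Omega_k:=\{v=(v',v_m)\in\mathbb S^{m-1}:v_m+\theta_k\|v'\|\le0<v_m+2\theta\|v'\|\}$$

have positive measure. Choose $R_k>0$ such that $r\chi(r)\psi(r)\ge k/\mu(\Omega_k)$ for $r\ge R_k$. Then choose $1=d_0>d_1>\cdots\to0$ with $2(1+2\theta)d_kR_k\le1/k$ for $k\ge1$, and define

$$Q(z):=\sum_{k\ge1}(d_{k-1}-d_k)\,s(\ell_k(z)).$$

Each derivative of $s\circ\ell_k$ is locally bounded uniformly in $k$, so $Q$ is smooth. Each $s\circ\ell_k$ has a positive $t$-derivative and the positive definite Hessian $s''\nabla\ell_k\nabla\ell_k^T+s'\nabla^2\ell_k$. For fixed $y$, $Q(y,t)$ tends to $0$ as $t\to-\infty$ and to $\infty$ as $t\to\infty$. This proves statement 1.

Proposition 2.1, applied to $Q(z)-1-e^x$ on bounded intervals, shows that $P$ is $C^1$ on $(1,\infty)$ with $P'(\lambda)=\sigma_\lambda(\mathbb R^m)>0$. As $Q\le1$ implies $\ell_1\le0$, we have $P(1)<\min J$. Since $P$ is right continuous and $P(\infty)=1$, statement 2 follows.

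For statement 3, note that $\langle\nabla\ell_k(z),z\rangle\le\ell_k(z)+2\theta$, whence

$$\langle\nabla Q(z),z\rangle\le Q(z)+4\theta.\tag{3.4}$$

Let $v\in\Omega_k$ and $r\ge0$. For $j\le k$ we have $s(\ell_j(rv))\le1$, and for all $j$ we have $s(\ell_j(rv))\le1+2(1+2\theta)r$. Thus $Q(R_kv)\le1+1/k$. On the other hand, $v_m+\theta_j\|v'\|>0$ for some $j$, so $Q(rv)\to\infty$ as $r\to\infty$. If $1+1/k\le\lambda$, the radius function of $Q-\lambda$ therefore satisfies $R_k\le\rho<\infty$ on $\Omega_k$. By (3.1) and (3.4),

$$\int\psi(\|z\|)\,d\sigma_\lambda\ge\int_{\Omega_k}\frac{\rho\chi(\rho)\psi(\rho)}{\lambda+4\theta}\,d\mu\ge\frac{k}{\lambda+4\theta}.$$

Let $k\to\infty$. Since bounded sets contribute only a finite amount, statement 3 follows. ∎

We now perturb $Q$ in disjoint shells, one for each term of a series. The order of the quantifiers matters: the slopes $M_k$ may be fixed *before* the admissible amplitudes $\varepsilon_k$ are known.

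**LEMMA 3.4.** *Let $\psi,Q,P,\Lambda$ be as in Lemma 3.3, and let $M_1,M_2,\ldots>0$. There are decreasing sequences $\varepsilon_k,\delta_k\in(0,2^{-k}]$ with the following property. For all smooth $\lambda:\mathbb R^n\to\Lambda$ and $a_k:\mathbb R^n\to[-\varepsilon_k,\varepsilon_k]$, there is a $g$ of graph type such that:*

1. *$\varphi_g=P\circ\lambda+\sum_ka_k$.*
2. *For every $x$,*
$$\sup_z\|\nabla_xg(x,z)\|\le2\|\nabla\lambda(x)\|+\sup_k\|\nabla a_k(x)\|/\delta_k.$$
*If the right-hand side is finite, then $S_g(x)=\nabla(P\circ\lambda)(x)+\sum_k\nabla a_k(x)$.*
3. *If $\|\nabla a_k\|\le M_k$ for all $k$, then $\|\nabla_xg(x,z)\|\le2\|\nabla\lambda(x)\|+\psi(\|z\|)/2$ everywhere.*
4. *If $n=1$, $\lambda$ is constant, and each $a_k$ is monotone, then each $g(\cdot,z)$ is monotone.*

*Proof.* We first choose radii $1=r_1<r_2<\cdots\to\infty$ and smooth functions $b_k$ with compact support in $Z_k:=\{r_k<\|z\|<r_{k+1}\}$ such that

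$$0\le b_k(z)\le\psi(\|z\|),\qquad\int b_k\,d\sigma_\lambda>4M_k\quad\forall\lambda\in\Lambda.\tag{3.5}$$

Given $r_k$, take a smooth function between $\psi(\|z\|)/2$ and $\psi(\|z\|)$, and multiply it by compactly supported cutoffs increasing to the indicator of $\{\|z\|>r_k\}$. The resulting integrals are continuous in $\lambda$ by (3.1), and they increase to $\infty$ by Lemma 3.3. As $\Lambda$ is compact, one of these products satisfies (3.5). Call it $b_k$, and take $r_{k+1}\ge r_k+1$ beyond its support.

For $\lambda>1$ and $|\tau|$ sufficiently small, $Q-\lambda-\tau b_k$ is of graph type. Put

$$P_k(\lambda,\tau):=\mathbb P\big(Q(\xi)-\tau b_k(\xi)\le\lambda\big)-P(\lambda).$$

By (3.3), this is the integral of a smooth function of $(\lambda,\tau,y)$ that vanishes for $\|y\|\ge r_{k+1}$. Hence $P_k$ is smooth, with $P_k(\lambda,0)=0$ and $\partial_\tau P_k(\lambda,0)=\int b_k\,d\sigma_\lambda$. Inverting in $\tau$, we get a smooth function $T_k$ near $\Lambda\times\{0\}$ with

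$$P_k(\lambda,T_k(\lambda,a))=a,\qquad T_k(\lambda,0)=0.$$

On $\Lambda\times\{0\}$ we have $\partial_\lambda T_k=0$ and $0<\partial_aT_k<1/(4M_k)$. Choose $\varepsilon_k$ so small that, on $\Lambda\times[-\varepsilon_k,\varepsilon_k]$, the function $T_k$ is defined, $Q-\lambda-T_kb_k$ is of graph type, and

$$|T_k|\max b_k\le\frac{\min\Lambda-1}{2},\qquad|\partial_\lambda T_k|\max b_k\le1,\qquad0<\partial_aT_k\le\frac1{2M_k}.\tag{3.6}$$

Choose $\delta_k\le2M_k/\max b_k$. We may take both sequences decreasing and bounded by $2^{-k}$.

Given the functions $\lambda$ and $a_k$, define

$$g(x,z):=Q(z)-\lambda(x)-\sum_kT_k(\lambda(x),a_k(x))\,b_k(z).\tag{3.7}$$

Let $g_0:=Q-\lambda(x)$, and let $g_k$ be obtained from (3.7) by keeping only the $k$th term of the sum. The sum is locally finite. We have $g=g_k$ on $Z_k$, and $g=g_0$ near every point outside $\bigcup_kZ_k$. So $g$ is smooth, $\nabla_z^2g$ is positive definite, $\partial_tg>0$, and $g(x,0)<0$. By the first bound in (3.6), $g(x,y,\cdot)$ takes both signs. Thus $g$ is of graph type.

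By construction, $\varphi_{g_k}-\varphi_{g_0}=a_k$. Furthermore,

$$\mathbf 1_{\{g\le0\}}-\mathbf 1_{\{g_0\le0\}}=\sum_k\big(\mathbf 1_{\{g_k\le0\}}-\mathbf 1_{\{g_0\le0\}}\big),$$

and the terms have disjoint supports in $z$. Taking expectations proves statement 1.

For $z\in Z_k$, the chain rule and (3.6) give

$$\|\nabla_xg(x,z)\|\le2\|\nabla\lambda(x)\|+\frac{b_k(z)}{2M_k}\|\nabla a_k(x)\|.$$

Outside the shells, $\nabla_xg=-\nabla\lambda$. This yields the bounds in statements 2 and 3. Statement 4 follows from $\partial_aT_k>0$, because at most one $b_k(z)$ is nonzero.

Finally, suppose that the bound in statement 2 is finite at $x$. Then $x$ is tame, so the surface integral in (3.2) converges absolutely and can be split over the shells. This gives $S_g-S_{g_0}=\sum_k(S_{g_k}-S_{g_0})$ at $x$. The $x$-gradients of $g_0$ and $g_k$ are bounded in $z$, locally uniformly in $x$. By Proposition 2.1, $S_{g_0}=\nabla(P\circ\lambda)$ and $S_{g_k}-S_{g_0}=\nabla a_k$. ∎

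The last ingredient is the elementary step in Lusin-type theorems for gradients; compare [1].

**LEMMA 3.5.** *For each $k\ge1$ there is a constant $N_k$, depending only on $k$ and $n$, with the following property. Let $w:[-k,k]^n\to\mathbb R^n$ be measurable with $\|w\|\le K$, and let $\varepsilon,\delta>0$. Then there is a smooth $u:\mathbb R^n\to\mathbb R$ with $|u|\le\varepsilon$ and $\|\nabla u\|\le N_kK$ such that $\|\nabla u-w\|\le\delta$ on $[-k,k]^n$ outside a set of measure at most $2^{-k}$.*

*Proof.* Fix a smooth $\vartheta:\mathbb R^n\to[0,1]$ with compact support in $(0,1)^n$ that equals $1$ on an open set of measure at least $1-2^{-k-1}(2k)^{-n}$. Put $N_k:=1+\sqrt n\max\|\nabla\vartheta\|$. Divide $[-k,k]^n$ into cubes $c+[0,d]^n$, let $w_c$ be the mean of $w$ over such a cube, and set

$$u(x):=\sum_c\vartheta\big((x-c)/d\big)\,\langle w_c,x-c\rangle.$$

Then $|u|\le\sqrt nKd$ and $\|\nabla u\|\le N_kK$. Outside a subset of $[-k,k]^n$ of measure at most $2^{-k-1}$, $\nabla u$ equals the step function with values $w_c$. These step functions converge to $w$ in $L^1$ as $d\to0$, so any sufficiently small $d$ works. ∎

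Combining the lemmas gives the central result of the paper.

**THEOREM 3.6.** *Let $m\ge2$. Let $f:\mathbb R^n\to\mathbb R$ be continuous with values in a compact interval $J\subset(0,1)$, and let $V:\mathbb R^n\to\mathbb R^n$ be measurable. There is a real analytic $g\in\mathcal G$, with $\nabla_z^2g$ positive definite everywhere, such that:*

1. *$\varphi_g(x)=f(x)$ for every $x$.*
2. *Almost every $x$ is tame and satisfies $S_g(x)=V(x)$.*

*If $f$ is Lipschitz and $\psi$ is supercritical, then $g$ can in addition be chosen to have growth $\psi$.*

*Proof.* If no $\psi$ is given, fix any supercritical one. Take $Q,P,\Lambda$ from Lemma 3.3.

If $f$ is Lipschitz, then so is $P^{-1}\circ f$. In that case fix $K>0$ such that $f$, every mollification $\lambda$ of $P^{-1}\circ f$, and every corresponding $P\circ\lambda$ are $K$-Lipschitz. Put

$$K_0:=0,\qquad K_k:=2K+N_k(k+3K),\qquad M_k:=K_k+K_{k-1}.$$

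If $f$ is not Lipschitz, put $M_k:=1$. Let $\varepsilon_k,\delta_k$ be given by Lemma 3.4.

By uniform approximation of $P^{-1}\circ f$, choose a smooth $\lambda:\mathbb R^n\to\Lambda$ such that $h:=f-P\circ\lambda$ satisfies $|h|\le\varepsilon_1/2$. Then choose smooth $h_k$ with $|h-h_k|\le\varepsilon_{k+1}/4$. For these approximations we use mollification if $f$ is Lipschitz, and partitions of unity otherwise.

The field

$$w_k:=V\mathbf 1_{\{\|V\|\le k\}}-\nabla(P\circ\lambda)-\nabla h_k$$

is bounded on $[-k,k]^n$. Let $u_k$ be given by Lemma 3.5 for $w_k$, with $\varepsilon=\varepsilon_{k+1}/4$ and $\delta=\delta_{k+1}/2$. Define

$$A_0:=0,\qquad A_k:=h_k+u_k,\qquad a_k:=A_k-A_{k-1}.\tag{3.8}$$

We have $|h-A_k|\le\varepsilon_{k+1}/2$ for all $k\ge0$. Hence $|a_k|\le\varepsilon_k$ and $\sum_ka_k=h$. The function $g$ from Lemma 3.4 therefore satisfies $\varphi_g=f$.

By the Borel–Cantelli lemma, almost every $x$ satisfies

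$$\|\nabla A_k(x)+\nabla(P\circ\lambda)(x)-V(x)\|\le\delta_{k+1}/2\quad\text{for all sufficiently large }k.\tag{3.9}$$

At such a point, $\|\nabla a_k(x)\|\le\delta_k$ for large $k$. By Lemma 3.4(2), $x$ is tame and

$$S_g(x)=\nabla(P\circ\lambda)(x)+\lim_k\nabla A_k(x)=V(x).$$

In the Lipschitz case, $\|\nabla h_k\|\le2K$ and $\|w_k\|\le k+3K$. So $\|\nabla A_k\|\le K_k$ and $\|\nabla a_k\|\le M_k$. Lemma 3.4(3) then gives $\|\nabla_xg(x,z)\|\le2K+\psi(\|z\|)/2$.

Finally, apply Lemma 3.2 with $\eta:=\min\{1,(\min\Lambda-1)/4\}$. This makes $g$ analytic and preserves $\varphi_g$, $S_g$, and the tame points. In the Lipschitz case the new function has growth $\psi$, because $2K+1\le\psi(r)/2$ for large $r$. ∎

The same growth rates allow differentiability to fail at every point.

**THEOREM 3.7.** *Let $m\ge2$ and let $\psi$ be supercritical. There is a real analytic $g\in\mathcal G$ with growth $\psi$ such that $\varphi_g$ is nowhere differentiable.*

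*Proof.* Apply Lemma 3.4 with $M_k=1$, a constant $\lambda$, and $a_k(x)=l_k^{-1}\cos(l_kx_1)$, where $l_k\ge1/\varepsilon_k$ and $l_{k+1}\ge2l_k$. Then apply Lemma 3.2. We obtain an analytic $g$ with growth $\psi$ and

$$\varphi_g(x)=P(\lambda)+F(x_1),\qquad F(u):=\sum_kl_k^{-1}\cos(l_ku).$$

We recall the classical argument that such a lacunary series is nowhere differentiable. Take a Schwartz function $\phi$ such that $\int e^{iau}\phi(u)\,du$ equals $1$ for $a=1$ and vanishes for $a\notin(1/2,2)$. Then $\int\phi=\int u\phi(u)\,du=0$, and for every $u_0$,

$$\int l_k\big[F(u_0+u/l_k)-F(u_0)\big]\phi(u)\,du=\tfrac12e^{il_ku_0}.$$

If the bounded function $F$ were differentiable at $u_0$, the integrand would be dominated by a multiple of $|u\phi(u)|$. The integral would then tend to $F'(u_0)\int u\phi(u)\,du=0$, a contradiction. ∎

The next result concerns two features of the theorems in [11]. Their conclusion cannot be strengthened, and their growth condition cannot be replaced by a pointwise one.

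**THEOREM 3.8.** *Let $m\ge2$, and let $f\in C^1(\mathbb R^n)$ take values in a compact subinterval of $(0,1)$.*

1. *There is a real analytic $g\in\mathcal G$ with $\varphi_g=f$ such that $\nabla_xg$ is bounded on $X\times\mathbb R^m$ for every bounded set $X$.*
2. *Let $E\subset\mathbb R^n$ be compact and totally disconnected, and let $V:E\to\mathbb R^n$ be continuous. There is a real analytic $g\in\mathcal G$ with $\varphi_g=f$ such that every point is tame, $S_g=V$ on $E$, and $S_g=\nabla f$ outside $E$.*

*Proof.* Follow the proof of Theorem 3.6 with $M_k=1$. Now $h$ is $C^1$, so we may also require $\|\nabla h-\nabla h_k\|\le\delta_{k+1}/4$, by the approximation theorem (W) quoted in the appendix. Only the choice of $u_k$ in (3.8) changes.

For statement 1, take $u_k=0$. Then $\|\nabla a_k\|\le\delta_k$ everywhere for $k\ge2$, and Lemmas 3.4(2) and 3.2 give the claim.

For statement 2, let $w:=V-\nabla f$ on $E$. Given $d\in(0,1/k]$, split $E$ into finitely many disjoint nonempty compact sets $E_i$ of diameter at most $d$, and pick $x_i\in E_i$. Choose smooth $\vartheta_i:\mathbb R^n\to[0,1]$ with disjoint supports, equal to $1$ near $E_i$ and supported within distance $d$ of $E_i$. Put

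$$u_k(x):=\sum_i\vartheta_i(x)\langle w(x_i),x-x_i\rangle.$$

For small $d$, we have $|u_k|\le\varepsilon_{k+1}/4$ everywhere and $\|\nabla u_k-w\|\le\delta_{k+1}/4$ on $E$. For $x\notin E$, $u_k$ vanishes near $x$ once $k$ is large. If we extend $V$ by $\nabla f$ outside $E$, then (3.9) holds at every point, and we conclude as before. ∎

*Remark 3.1.* "Almost every" cannot be replaced by "every" in Theorem 3.6. If all points are tame, then $x\mapsto\sup_z\|\nabla_xg(x,z)\|$ is finite and lower semicontinuous. By Baire's theorem it is locally bounded on a dense open set, and there (1.2) holds by Proposition 2.1. Theorem 3.8(2) shows that the formula can still fail on an arbitrarily large proportion of a cube. For $n=1$, it can fail on any given compact nowhere dense set.

*Remark 3.2.* Theorems 3.6 and 3.7 are false for $m=1$. The sphere then has two points. For each of them, $\mathbb P(|\xi|\le\rho(\cdot,v))$ is $C^1$ on the open set where $\rho(\cdot,v)<\infty$ and constant on its complement. So (1.2) holds on a dense open set.

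*Remark 3.3.* A positive definite correlation matrix $R=LL^T$ is covered by passing to $g(x,L^{-1}z)$. Growth is then measured in terms of $\|L^{-1}z\|$.

## 4. Selected examples.

### 4.1. Gaussian distributions.

Here $r\chi(r)$ is a multiple of $r^me^{-r^2/2}$. Under (1.3), the gradient formula holds almost everywhere. By contrast, any positive continuous $\psi$ with

$$\psi(r)=r^{-m}e^{r^2/2}\log\log r\qquad\text{for large }r$$

is supercritical. Apply Theorem 3.6 with this $\psi$ and

$$f(x)=0.9+0.05\,e^{-\|x\|^2},\qquad V=-\nabla f.$$

Consider the usual approximation by sampled directions,

$$\hat\varphi_N(x):=\frac1N\sum_{i=1}^N\int_0^{\rho(x,v_i)}\chi(r)\,dr.$$

The constructed function satisfies $|g(x,z)-Q(z)+\lambda(x)|<\min\Lambda-1$, by (3.6) and the choice of $\eta$. If $v_m+2\theta\|v'\|\le0$, then $Q(rv)\le1$ for all $r\ge0$, and so $\rho(x,v)=\infty$ for all $x$. Otherwise $Q(rv)\to\infty$, and $\rho(\cdot,v)$ is finite and analytic. Thus every $\hat\varphi_N$ is real analytic, with exact gradient $N^{-1}\sum_iD_g(x,v_i)$.

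At almost every $x$, the function $D_g(x,\cdot)$ is continuous with integral $V(x)$. Hence, for every sequence $(v_i)$ that is equidistributed on the sphere,

$$\hat\varphi_N(x)\to f(x)\ \text{ for all }x,\qquad\nabla\hat\varphi_N(x)\to-\nabla f(x)\ \text{ for almost all }x.$$

For independent uniform directions and almost every $x$, the gradient estimator has bounded summands and converges at the usual Monte Carlo rate, but to the negative of the true gradient.

The limit need not be a gradient field at all. For $n=2$, one may take $f\equiv0.9$ and $V(x)=(-x_2,x_1)$.

### 4.2. Student distributions.

Here $r\chi(r)\sim c\,r^{-\nu}$ with $c>0$. For $g\in\mathcal G$ satisfying $\|\nabla_xg(x,z)\|\le\|z\|^\varkappa$ for large $z$, locally uniformly in $x$, we obtain the following picture. As before, $m\ge2$ and prescribed functions take values in a compact subinterval of $(0,1)$.

| Exponent | Probability function | Formula (1.2) |
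|---|---|---|
| $0<\varkappa<\nu$ | always $C^1$ [11], and every $C^1$ function occurs | holds everywhere [11] |
| $\varkappa=\nu$ | always locally Lipschitz | holds almost everywhere |
| $\varkappa>\nu$ | can be nowhere differentiable, and every Lipschitz function occurs | $S_g$ can be prescribed almost everywhere, for each Lipschitz $\varphi_g$ |

All the examples can be taken with $g$ real analytic. For the Cauchy distribution, growth of order $\|z\|\log\|z\|$ already produces the behavior in the last row.

### 4.3. Constraints monotone in a scalar decision.

For $n=1$, Theorem 2.3 implies that $\varphi_g$ is locally absolutely continuous. Locally, nothing more can be said.

**PROPOSITION 4.1.** *Let $n=1$ and $m\ge2$. Let $f:\mathbb R\to(0,1)$ be locally absolutely continuous, and let $\bar x\in\mathbb R$. There is a smooth $g\in\mathcal G$ such that each $g(\cdot,z)$ is monotone, in a direction that may depend on $z$, and $\varphi_g=f$ near $\bar x$.*

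*Proof.* Use Lemma 3.4 with $J\ni f(\bar x)$, $M_k=1$, and $\lambda\equiv P^{-1}(f(\bar x))$. Take an open interval $X\ni\bar x$ such that $h:=f'\mathbf 1_X$ satisfies $\|h\|_{L^1}\le\varepsilon_2/4$. Put $h_0:=0$, and choose smooth compactly supported $h_k$ with $\|h-h_k\|_{L^1}\le\varepsilon_{2k+2}/4$.

Then $w_k:=h_k-h_{k-1}$ has $L^1$ norm at most $\varepsilon_{2k}/2$. Choose a smooth $\bar w_k\ge|w_k|$ with $\int\bar w_k\le\varepsilon_{2k}$, and set

$$a_{2k-1}(x):=\frac12\int_{\bar x}^x(w_k+\bar w_k),\qquad a_{2k}(x):=\frac12\int_{\bar x}^x(w_k-\bar w_k).$$

Each $a_j$ is smooth and monotone with $|a_j|\le\varepsilon_j$, and $\sum_ja_j=f-f(\bar x)$ on $X$. Statements 1 and 4 of Lemma 3.4 finish the proof. ∎

## 5. Concluding remarks.

For $m\ge2$, convexity in the random vector and a Slater point at the origin give no local regularity of a probability function beyond continuity, even for analytic data. Nor does convergence of the spherical integral certify that it is the gradient. Growth of order at most $1/(r\chi(r))$ restores the gradient formula almost everywhere, and so does quasiconvexity in the decision.

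Two questions are not settled here. The first concerns irregular rates for which $r\chi(r)\psi(r)$ is unbounded without tending to infinity. The second is to describe exactly which probability functions occur when $g$ is convex in each of its two arguments separately.

## Appendix.

For a $C^j$ function $u$, put $|u|_j:=\sum_{|\iota|\le j}|\partial^\iota u|/\iota!$, where the sum runs over multi-indices. This is a pointwise quantity, and Leibniz's rule gives $|uw|_j\le|u|_j|w|_j$. We use Whitney's approximation theorem in its version for entire functions [13, 5]:

**(W)** *If $j\ge0$ is an integer, $u\in C^j(\mathbb R^d)$, and $\omega:\mathbb R^d\to(0,\infty)$ is continuous, then there is an entire function $\tilde u$ on $\mathbb C^d$, real on $\mathbb R^d$, with $|\tilde u-u|_j\le\omega$ on $\mathbb R^d$.*

We need a variant that preserves integrals over $y$. The error in these integrals is in general not analytic, so we remove it by an infinite series whose terms move off to infinity in $y$.

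**LEMMA A.1.** *Let $W$ be smooth and let $\omega>0$ be continuous on $\mathbb R^n\times\mathbb R^{m-1}$, where $m\ge2$. There is a real analytic $\tilde W$ with*

$$|\tilde W-W|_2\le\min\{\omega,e^{-\|y\|}\},\qquad\int(\tilde W-W)(x,y)\,dy=0\quad\forall x.$$

*Proof.* Let $\omega_*(r)$ be the minimum of $\min\{1,\omega\}$ over $\|x\|,\|y\|\le r$. Put $\alpha(x):=\omega_*(\|x\|)$ and $\beta(y):=c\,\omega_*(\|y\|)e^{-\|y\|}$, where $c\in(0,1]$ is chosen so that $\int\beta\le1$. Then $\alpha\beta\le\min\{\omega,e^{-\|y\|}\}$.

A partition of unity with sufficiently small positive coefficients gives a smooth $\kappa_0(y)>0$ with $|\kappa_0|_2\le\beta/2$. Applying (W) with error $\kappa_0/2$, we obtain an analytic $\kappa>0$ with $|\kappa|_2\le\beta$.

Choose smooth $\phi_k\ge0$ with compact support in $\{\|y\|>3k\}$ and $\int\kappa\phi_k=1$. Choose $1\le C_1\le C_2\le\cdots$ with $C_k\ge2\sup|\phi_k|_2$. With $G_\tau$ denoting the Gaussian kernel of variance $\tau$, put

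$$e_{k,\tau}:=\frac{\phi_k*G_\tau}{\int\kappa\,(\phi_k*G_\tau)}.$$

This function is entire and satisfies $\int\kappa e_{k,\tau}=1$. The denominator tends to $1$ as $\tau\to0$, so $|e_{k,\tau}|_2\le C_k$ on $\mathbb R^{m-1}$ for small $\tau$. Moreover, $e_{k,\tau}\to0$ uniformly on the complex ball $\|\zeta\|\le k$ as $\tau\to0$. Indeed, for such $\zeta$ and for $y\in\operatorname{supp}\phi_k$,

$$\operatorname{Re}\sum_i(\zeta_i-y_i)^2\ge4k^2-k^2>0.$$

Put $\eta_k:=2^{-k}/(3C_k)$. By (W), choose an entire $W_1$ with $|W-W_1|_2\le\eta_1\alpha\beta$. The function $\Delta(x):=\int(W-W_1)(x,y)\,dy$ is $C^2$ and satisfies $|\Delta|_2\le\eta_1\alpha$. Put $\Delta_0:=0$, and choose entire $\Delta_k$ with $|\Delta-\Delta_k|_2\le\eta_{k+1}\alpha$. Then $|\Delta_k-\Delta_{k-1}|_2\le2\eta_k\alpha$.

Now choose $\tau_k$ so small that $e_k:=e_{k,\tau_k}$ satisfies $|e_k|_2\le C_k$ on $\mathbb R^{m-1}$ and

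$$|(\Delta_k-\Delta_{k-1})(x)\,e_k(y)|\le2^{-k}\quad\text{for all complex }x,y\text{ with }\|x\|,\|y\|\le k.$$

The series in

$$\tilde W(x,y):=W_1(x,y)+\kappa(y)\sum_{k\ge1}(\Delta_k-\Delta_{k-1})(x)\,e_k(y)$$

converges locally uniformly on $\mathbb C^{n+m-1}$. So $\tilde W$ is analytic, and at real points

$$|\tilde W-W|_2\le\Big(\eta_1+2\sum_k\eta_kC_k\Big)\alpha\beta\le\alpha\beta.$$

The same bound justifies termwise integration in $y$, which gives $\int(\tilde W-W)\,dy=-\Delta+\lim_k\Delta_k=0$. ∎

*Proof of Lemma 3.2.* Choose a continuous $\omega_0:\mathbb R^{n+m}\to(0,\eta]$ so small that every smooth $\tilde g$ with $|\tilde g-g|_2\le\omega_0$ has a positive definite $z$-Hessian and satisfies $\partial_t\tilde g>0$ and $\tilde g(x,0)<0$.

Apply Lemma A.1 to $W=W_g$, with an error function $\omega$ to be specified. Since $\gamma$ is positive and analytic, $(y,t)\mapsto(y,H(y,t))$ is an analytic diffeomorphism onto an open set. For sufficiently small $\omega$, the equation

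$$H(y,\tilde U(x,y))=\tilde W(x,y)$$

therefore defines an analytic function $\tilde U$ with $|\tilde U-U|\le1$. Fix a smooth $\vartheta$ supported in $[-2,2]$ and equal to $1$ on $[-1,1]$. Put

$$\hat g(x,y,t):=g(x,y,t)-g(x,y,\tilde U(x,y))\,\vartheta(t-U(x,y)).$$

The difference $\hat g-g$ is supported in $|t-U(x,y)|\le2$. By the chain rule, $|\hat g-g|_2$ is a continuous function of $(x,y,t)$ and of the derivatives of $\tilde W-W$ of orders $0,1,2$ at $(x,y)$. It vanishes when those derivatives vanish, because $g(x,y,U(x,y))\equiv0$. Hence, over each compact set of points $(x,y)$, a small constant bound on $|\tilde W-W|_2$ forces $|\hat g-g|_2\le\omega_0/2$ for all $t$. A partition of unity yields a continuous $\omega>0$ for which this holds everywhere.

The function $\hat g$ vanishes for $t=\tilde U(x,y)$. So $\hat g=(t-\tilde U)\,u$ with $u$ smooth. By (W), there is an entire $\tilde u$ with

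$$|\tilde u-u|_2\le\frac{\omega_0}{2\,|t-\tilde U|_2}.$$

The denominator is positive because $\partial_t(t-\tilde U)=1$. The function $\tilde g:=(t-\tilde U)\tilde u$ is real analytic, satisfies $|\tilde g-g|_2\le\omega_0$, and vanishes on the graph of $\tilde U$. It is therefore of graph type, with $W_{\tilde g}=\tilde W$.

By (3.3) and Lemma A.1, $\varphi_{\tilde g}=\varphi_g$. Since $\|\nabla_x(\tilde W-W)\|\le e^{-\|y\|}$, we may differentiate the identity $\int(\tilde W-W)\,dy=0$ under the integral sign. By (3.2), $S_{\tilde g}$ and $S_g$ have the same domain and the same values. ∎
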